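# Nonlinear Networks Without a Maximum Allowable Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the networks that admit sampled-data observers for arbitrarily large sampling periods. The question is posed structurally. An observer must exist for every globally Lipschitz system with scalar nodes whose couplings have prescribed signs and are bounded away from zero. It must converge for every input and every sampling schedule of a given, arbitrarily large, diameter. We obtain a necessary and sufficient combinatorial condition on the signed graph and the set of measured nodes, and a dead-beat observer with linear noise gain when the condition holds. For strongly connected networks with $n$ nodes we list all solutions. One sensor can suffice for a sign-symmetric chain and two for a sign-symmetric ring, whereas every other such network needs at least $n-2$ sensors.

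## 1. Introduction

A sampled-data observer for a nonlinear system usually comes with an upper bound on the time between measurements. This is the case for observers with zero-order hold [18], with exponentially decaying gains [2], and with inter-sample output predictors [9,11]. Karafyllis, Ahmed-Ali and Giri [8] placed these designs in one family and tuned it to enlarge the bound. Their paper also displays two opposite phenomena. In a certain range of parameters the bound disappears. For the harmonic oscillator, on the other hand, no design can tolerate the sampling period $\pi$. The present paper asks when the bound belongs to the system and when it belongs only to the design.

For linear time-invariant systems, observability under irregular sampling can be studied by counting zeros of exponential polynomials [22]. For nonlinear systems there are genericity theorems for prescribed sampling times [1,4], and error laws near singular schedules [5]. These results do not give observers that work for all measurable inputs and all schedules. The theory of strong structural observability [15,19] does give guarantees that depend only on the interaction graph. It concerns continuous measurements, or discrete-time models whose one-step map has a given pattern, and sampling does not preserve such a pattern.

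The closest earlier work concerns discrete Lyapunov functions. The number of sign changes of a solution cannot increase in tridiagonal cooperative systems [14,20,21] or in monotone cyclic feedback systems [12,13]. The sign patterns that preserve bounds on this number are determined in [23]. Our positive results for chains and rings are essentially consequences of this classical property. The new part is an exact criterion for all networks, together with the proof that chains and rings are almost the only strongly connected networks that satisfy it.

We consider globally Lipschitz systems with scalar nodes and with couplings of fixed sign that are bounded away from zero. The results are the following.

(i) For an arbitrary signed graph and an arbitrary set of measured nodes, we give a finite test. It decides whether all systems with this structure have observers for all sampling periods (Theorem 2.1).

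(ii) If the test fails, a counterexample exists for any choice of coupling weights. It is a network of sufficiently strong sine nonlinearities with additive inputs. Every schedule whose gaps exceed a given number is defeated by some bounded input (Theorem 2.2).

(iii) For strongly connected networks we list all solutions. Apart from chains and rings, at most two nodes may be left unmeasured (Theorem 2.3).

(iv) With one sensor, the only solutions among all graphs are cascades with optional feedback of matching sign between neighbours (Theorem 2.4). With independently clocked sensors, the only strongly connected solutions are chains measured at an end (Theorem 2.5).

The proofs use a transition graph on sign vectors. Graphs of this kind appear in the qualitative analysis of biological networks [6,17]. Our transitions are those of a signed voter model. For undirected graphs with negative edges, an irreducibility property similar to Lemma 4.5 is known for the antivoter model [3, Chapter 14]. The proof of that lemma borrows the duality between voter models and coalescing particles. The observer is a moving-horizon scheme in the spirit of [16].

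Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs. Section 5 discusses what remains open.

**Notation:**

* $\Re_+:=[0,+\infty)$ and $V:=\{1,\dots,n\}$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. For a finite set, $|\cdot|$ is its cardinality.
* For $x\in\Re^n$ and $S\subseteq V$ we write $x_S=(x_i)_{i\in S}$. The vector $\operatorname{sgn}x\in\{-1,0,1\}^n$ is taken componentwise. The support of $x$ is $\{i:x_i\ne0\}$.
* A *network* $G$ is a directed graph on $V$, without loops or repeated arcs, in which each arc $j\to i$ has a sign $s_{ij}\in\{-1,1\}$. Its *skeleton* is the undirected graph that has the edge $\{i,j\}$ whenever $j\to i$ or $i\to j$.
* A *schedule of diameter at most $T$* is an increasing unbounded sequence $\{t_k\}_{k\geq0}$ with $0\le t_0\le T$ and $t_{k+1}-t_k\le T$ for all $k$.

## 2. Main Results

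We consider systems of the form

$$\dot x=f(x,u),\qquad x\in\Re^n,\ u\in U, \tag{2.1}$$

where $U\subseteq\Re^m$ is closed and non-empty, and $f$ and $\partial f/\partial x$ are continuous. The input $u$ is known, measurable and locally bounded. The system is tied to a network $G$ by the following assumption.

**(A)** *There exist constants $0<\alpha\le\beta$ such that, for all $(x,u)$ and all $i\neq j$,*

$$\left|\frac{\partial f_i}{\partial x_i}\right|\le\beta,\qquad \alpha\le s_{ij}\frac{\partial f_i}{\partial x_j}\le\beta\ \text{ if } j\to i,\qquad \frac{\partial f_i}{\partial x_j}=0\ \text{ otherwise}. \tag{2.2}$$

The nodes may be unstable, and $\beta$ may be arbitrarily large. A set $S\subseteq V$ of nodes, the *sensors*, is measured with locally bounded noise $\xi$:

$$y(t_k)=x_S(t_k)+\xi(t_k),\qquad k=0,1,2,\dots \tag{2.3}$$

An *observer* is any causal rule that produces an estimate $z(t)$ from an initial guess $z_0$, the input, the sampling times and the samples. We call the pair $(G,S)$ **unrestricted** if, for every $f$ satisfying (A) and every $T>0$, there exist an observer and constants $\omega,\Omega,\gamma>0$ such that

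$$|z(t)-x(t)|\le\Omega\exp(-\omega t)\,|z_0-x(0)|+\gamma\sup_{0\le s\le t}|\xi(s)|,\qquad t\ge0, \tag{2.4}$$

for all initial conditions, inputs, noises and schedules of diameter at most $T$. This is the estimate obtained in [8, Theorem 2.2] under a bound on $T$.

The criterion is expressed through a game on signs. Let $W\subseteq V$.

* A *configuration* on $W$ is a vector $\sigma\in\{-1,1\}^W$. An arc $j\to i$ inside $W$ is *satisfied* if $\sigma_i=s_{ij}\sigma_j$, and *violated* otherwise.
* A *move* flips the sign of one node that has a violated incoming arc. We write $\sigma\rightsquigarrow\sigma'$ if a sequence of moves, possibly empty, leads from $\sigma$ to $\sigma'$. Two configurations *communicate* if each leads to the other.
* A *pattern* is a non-zero vector $\rho\in\{-1,0,1\}^n$. The set $W(\rho)$ consists of the support of $\rho$ and all nodes reachable from it. A *completion* of $\rho$ is a configuration on $W(\rho)$ that agrees with $\rho$ on its support.
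* A pattern is **blind** if it vanishes on $S$ and all its completions communicate.

The observer depends on an integer $N\ge1$. Put $\tau_1=t_0$, and let $\tau_{k+1}$ be the first sampling time not smaller than $\tau_k+T$. The other samples are discarded. Let $\varphi(t;s,\zeta)$ denote the solution of (2.1) with value $\zeta$ at time $s$. For $t<\tau_N$ set $z(t)=\varphi(t;0,z_0)$. For $k\ge N$ set

$$\zeta_k\in\operatorname*{argmin}_{\zeta\in\Re^n}\ \max_{k-N<l\le k}\big|\varphi_S(\tau_l;\tau_{k-N+1},\zeta)-y(\tau_l)\big|, \tag{2.5}$$

$$z(t)=\varphi(t;\tau_{k-N+1},\zeta_k),\qquad t\in[\tau_k,\tau_{k+1}). \tag{2.6}$$

**Theorem 2.1:** *For every network $G$ and every $S\subseteq V$, the following are equivalent.*

*(a) The pair $(G,S)$ is unrestricted.*

*(b) There is an integer $N$ with the following property. For every $f$ satisfying (A), two solutions of (2.1) with the same input coincide whenever they agree on $S$ at $N$ distinct times.*

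*(c) There is no blind pattern.*

*When these statements hold, one can take $N=3^{\,n-|S|}$. For any $N$ as in (b), any $f$ satisfying (A) and any $T,\omega>0$, the observer (2.5), (2.6) is well defined and satisfies (2.4) for suitable $\Omega,\gamma$. Moreover, the first term on the right of (2.4) can be omitted for $t\ge 2NT$.*

When a blind pattern exists, the failure is not confined to exceptional weights or to isolated sampling periods. Let $M=(m_{ij})$ be any matrix with $\operatorname{sgn}m_{ij}=s_{ij}$ for $j\to i$ and with all other entries zero. The system

$$\dot x_i=L\sin x_i+\sum_j m_{ij}x_j+u_i,\qquad i\in V, \tag{2.7}$$

satisfies (A).

**Theorem 2.2:** *Suppose that a blind pattern exists. For every such $M$ and every $\delta>0$ there is $L_0>0$ with the following property. For every $L\ge L_0$ and every sequence of sampling times with $t_{k+1}-t_k\ge\delta$, there exist a smooth bounded input and two corresponding bounded solutions $x,\tilde x$ of (2.7) such that*

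$$x_S(t_k)=\tilde x_S(t_k)\ \text{ for all }k,\qquad \inf_{t\ge0}|x(t)-\tilde x(t)|>0. \tag{2.8}$$

*If $t_k=kT$, the input and both solutions can be taken $T$-periodic.*

We next solve condition (c) for strongly connected networks. Call $G$ *sign-symmetric* if $s_{ij}=s_{ji}$ whenever both arcs exist. Each edge of the skeleton then has a sign. A strongly connected, sign-symmetric network is a **chain** if its skeleton is a path, and a **ring** if its skeleton is a cycle. A ring may have one-way edges. Its sign $\varepsilon$ is the product of its edge signs.

A network is *balanced* if some configuration on $V$ satisfies all arcs, and *antibalanced* if some configuration violates all arcs. These properties mean that (2.1) becomes cooperative, respectively competitive, after changing the signs of some coordinates.

**Theorem 2.3:** *Let $G$ be strongly connected, let $n\ge2$, and let $S$ be non-empty.*

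*(i) If $G$ is a chain, then $(G,S)$ is unrestricted if and only if $S$ contains an end node or two adjacent nodes. One can then take $N=n$.*

*(ii) If $G$ is a ring, then $(G,S)$ is unrestricted if and only if one of the following holds:*

* *$S$ contains two adjacent nodes;*
* *$n$ is even, $S$ consists of every second node, and $\varepsilon\ne(-1)^{n/2}$.*

*One can then take $N=\lfloor n/2\rfloor+1$.*

*(iii) If $G$ is neither a chain nor a ring, then $(G,S)$ is unrestricted if and only if one of the following holds:*

* *all nodes are measured;*
* *exactly one node is unmeasured, and $G$ is balanced or antibalanced;*
* *exactly two nodes are unmeasured, their distance in the skeleton is odd, and $G$ is both balanced and antibalanced.*

*One can then take $N=3$.*

These conditions can be checked by graph searches, in time linear in the size of $G$. For a single sensor, no connectivity assumption is needed.

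**Theorem 2.4:** *Let $G$ be any network and let $|S|=1$. Then $(G,S)$ is unrestricted if and only if the nodes can be numbered so that:*

* *$S=\{1\}$;*
* *all arcs $i+1\to i$, $1\le i<n$, are present;*
* *every other arc has the form $i\to i+1$ and has the same sign as $i+1\to i$.*

*One can then take $N=n$.*

Finally, suppose that each sensor has its own schedule, as in [11].

**Theorem 2.5:** *Let $G$ be strongly connected, let $n\ge2$, and let $S$ be non-empty. If $G$ is a chain with a measured end node, then for every $f$ satisfying (A) and every $T>0$, the observer (2.5), (2.6) driven by that sensor alone satisfies (2.4).*

*In every other case, even when $S=V$, the following holds. For every $M$ as in (2.7) and every $\delta>0$ there is $L_0>0$ such that, for all $L\ge L_0$ and $T\ge\delta$, system (2.7) has a smooth $T$-periodic input and two distinct $T$-periodic solutions satisfying*

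$$x_i(\phi_i+kT)=\tilde x_i(\phi_i+kT),\qquad i\in S,\ k\ge0,$$

*for suitable phases $\phi_i\in[0,T)$.*

## 3. Illustrative Examples

**Example 3.1 (two nodes).** Consider

$$\dot x_1=g_1(x_1,u)+x_2,\qquad \dot x_2=\pm x_1+g_2(x_2,u),\qquad y=x_1, \tag{3.1}$$

where $g_1,g_2$ have bounded continuous derivatives with respect to the state. The minus sign includes the oscillator studied in [8]. In this case the four configurations form a cycle of moves, so the pattern $(0,1)$ is blind. With the plus sign, the network is a chain. Any two samples then determine the state, however far apart they are and however unstable the system is.

**Example 3.2 (a feedback loop).** Consider the one-way ring $1\to2\to3\to4\to1$ with $S=\{1,3\}$. By Theorem 2.3(ii), the pair is unrestricted under negative feedback and restricted under positive feedback. Two adjacent sensors work for either sign. Thus the possibility of oscillation does not by itself force a sampling limit. By Theorem 2.5, however, a limit reappears in all these cases if the sensors run on independent clocks.

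**Example 3.3 (a ladder).** Let the skeleton be a ladder with $r\ge3$ rungs, with couplings of weight $1$ in both directions. Collect the two states of rung $k$ in $X_k$. Then (2.7) takes the form

$$\dot X_k=X_{k+1}+\psi_k(X_1,\dots,X_k,u),\qquad k=1,\dots,r,\qquad X_{r+1}:=0. \tag{3.2}$$

This is a globally Lipschitz block-triangular system. If $X_1$ is measured, the high-gain construction of [7], applied blockwise, verifies the hypotheses of [8, Theorem 2.2]. Hence, for every $L$, two sensors suffice when $T$ is small.

The ladder is neither a chain nor a ring. By Theorems 2.2 and 2.3, at least $2r-2$ of its $2r$ nodes must be measured if observers are to exist for all $L$ and $T$. By contrast, one sensor suffices for a chain of any length.

**Example 3.4 (general graphs).** Suppose that all arcs go from unmeasured nodes to sensors. The unmeasured nodes can never be flipped. Therefore a pattern $\rho$ vanishing on $S$ is blind exactly when each row of the matrix $(s_{ij}\rho_j)$ is zero or contains both signs. Here $s_{ij}=0$ for absent arcs.

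Such a $\rho$ exists exactly when some real matrix with sign pattern $(s_{ij})_{i\in S,\,j\notin S}$ has linearly dependent columns. Deciding this is NP-complete [10]. Recognizing unrestricted pairs is therefore coNP-hard for general graphs. Unless P = NP, Theorem 2.3 has no efficiently checkable extension to all networks.

## 4. Proofs of Main Results

Call a measurable matrix function $A(t)$ *admissible* if its entries satisfy the bounds imposed on the Jacobian in (2.2), for some $0<\alpha\le\beta$. The difference $e=\tilde x-x$ of two solutions of (2.1) with the same input satisfies

$$\dot e=A(t)e, \tag{4.1}$$

where $A(t)=\int_0^1\frac{\partial f}{\partial x}(x(t)+\theta e(t),u(t))\,d\theta$ is admissible with the same constants as $f$. Conversely, every admissible system (4.1) is of the form (2.1), with the entries of $A$ as inputs. Hence statement (b) of Theorem 2.1 holds with a given $N$ if and only if no non-zero solution of an admissible system vanishes on $S$ at $N$ distinct times.

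If no arc leaves a set $W$, then the vectors supported in $W$ form a subspace that is invariant under (4.1), both forward and backward in time. It follows that, for a non-zero solution, the set $W(\operatorname{sgn}e(t))$ does not depend on $t$. We denote it by $W(e)$.

For a configuration $\sigma$ on $W$, let $O(\sigma)$ be the set of vectors supported in $W$ with $\sigma_ie_i>0$ for all $i\in W$. Let $\bar O(\sigma)$ be its closure.

**Lemma 4.1:** *Place tokens on distinct nodes of a strongly connected directed graph, and allow a token to slide along an arc to an empty node. Then the occupied set can be changed into any other set of the same size.*

**Proof:** Let $a$ be an occupied node outside the target set, and let $b$ be an empty node inside it. Take a simple path from $a$ to $b$. Slide the last token on this path to $b$, then slide the preceding token to the place just vacated, and so on. The net effect is to empty $a$ and fill $b$. Repeat until the target set is reached. ◁

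A *zero node* of a pattern $\rho$ is a node $i\in W(\rho)$ with $\rho_i=0$. We call it *free* if any two completions that differ only at $i$ communicate. If all zero nodes are free, then all completions communicate.

Given a directed cycle and a configuration, mark the violated arcs of the cycle. A *shift* is the flip of a node whose incoming arc on the cycle is marked and whose outgoing arc on the cycle is not. A shift is a move, and it advances one mark.

**Lemma 4.2:**

*(a) A zero node $i$ is free if it has in-neighbours $j,k$ in the support of $\rho$ with $s_{ij}\rho_j\ne s_{ik}\rho_k$.*

*(b) If $i$ is free, $l$ is a zero node and $i\to l$, then $l$ is free.*

*(c) Every shift can be undone by further shifts on the same cycle.*

**Proof:** In (a), one of the two arcs is violated in every completion, so $i$ can always be flipped.

In (b), first give $i$ the sign that violates $i\to l$. Then flip $l$ and restore $i$.

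In (c), apply Lemma 4.1 to the marks. Some sequence of shifts restores the original marked set. The signs on the cycle are then either the original ones or their negatives. In the second case, repeat the whole sequence, including the first shift, once more. ◁

The next lemma connects the differential equation with the game. It is essential that the conclusion holds for *all* completions at both times.

**Lemma 4.3:** *Let $e$ be a non-zero solution of an admissible system and let $t'<t''$. Then $\sigma'\rightsquigarrow\sigma''$ for every completion $\sigma'$ of $\operatorname{sgn}e(t')$ and every completion $\sigma''$ of $\operatorname{sgn}e(t'')$.*

**Proof:** We restrict the system to $W=W(e)$.

*Step 1.* Let $K$ be the union of the sets $\bar O(\sigma)$ with $\sigma'\rightsquigarrow\sigma$. This set is closed and invariant under positive diagonal matrices.

For an arc $j\to i$ and $h\ge0$, consider the shear that replaces $e_i$ by $e_i+hs_{ij}e_j$. If $\sigma$ satisfies the arc, the shear maps $\bar O(\sigma)$ into itself. Otherwise it maps $\bar O(\sigma)$ into $\bar O(\sigma)\cup\bar O(\hat\sigma)$, where $\hat\sigma$ results from the move that flips $i$. So $K$ is invariant under all these shears.

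By the Lie product formula, $K$ is forward invariant under (4.1) when $A$ is constant. A measurable $A$ is the $L^1$ limit of its piecewise constant averages, which are admissible. Hence $K$ is forward invariant in general. Since $e(t')\in K$, we conclude that for each $t>t'$ the configuration $\sigma'$ leads to *some* completion of $\operatorname{sgn}e(t)$.

*Step 2.* Reversing time reverses the signs of all arcs. The moves of the resulting network are exactly the reversed moves of $G$. By Step 1, for each $t<t''$ *some* completion of $\operatorname{sgn}e(t)$ leads to $\sigma''$.

*Step 3.* Choose $t^*\in(t',t'')$ at which the support of $e$ has the largest cardinality. By continuity and maximality, $\operatorname{sgn}e(t)$ equals a fixed pattern $\rho$ on an interval around $t^*$. For each zero node $i$ of $\rho$, we have $\sum_{j\to i}a_{ij}(t)e_j(t)=0$ almost everywhere on this interval.

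Suppose that $i$ has an in-neighbour in the support of $\rho$. Since $s_{ij}a_{ij}\ge\alpha$, the sum contains a non-zero term, and hence terms of both signs. By Lemma 4.2(a), $i$ is free. Every other zero node is reached from such a node along a path of zero nodes, so it is free by Lemma 4.2(b).

Thus all completions of $\rho$ communicate. Applying Steps 1 and 2 at $t^*$ gives $\sigma'\rightsquigarrow\sigma''$. ◁

**Lemma 4.4:** *Let $Z$ be a function from the configurations on $W$ to $\{0,\dots,q\}$ that no move increases. Suppose that, for every pattern $\rho$ with $\rho_S=0$ and $W(\rho)=W$, the function $Z$ is non-constant on the completions of $\rho$. Then a non-zero solution $e$ of an admissible system with $W(e)=W$ vanishes on $S$ at no more than $q$ times.*

**Proof:** At each such time, consider the maximum and the minimum of $Z$ over the completions of $\operatorname{sgn}e$. The maximum exceeds the minimum, so it is at least $1$. By Lemma 4.3, the maximum at a later time is at most the minimum at an earlier time. The maxima therefore form a strictly decreasing sequence in $\{1,\dots,q\}$. ◁

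**Proof of Theorem 2.1:** Theorem 2.2, whose proof below is independent of this one, shows that (a) and (b) both fail when (c) fails.

Assume (c). Suppose that a non-zero solution of an admissible system vanishes on $S$ at two different times and has the same sign vector at both. By Lemma 4.3, this sign vector is a blind pattern, which is impossible. There are $3^{n-|S|}-1$ patterns that vanish on $S$. Hence (b) holds with $N=3^{n-|S|}$.

Assume (b), and fix $\alpha,\beta,T$. We claim that there is $C>0$ such that

$$|e(\tau_1)|\le C\max_{1\le l\le N}|e_S(\tau_l)| \tag{4.2}$$

for all solutions of systems (4.1) admissible with these constants, whenever $T\le\tau_{l+1}-\tau_l\le2T$.

If the claim fails, then after a time translation there are matrices $A^\nu$, solutions $e^\nu$ and times $\tau_l^\nu$ with

$$\tau^\nu_1=0,\qquad |e^\nu(0)|=1,\qquad \max_l|e^\nu_S(\tau^\nu_l)|\to0.$$

Along a subsequence, the times converge to $N$ distinct limits. Also $A^\nu\to A$ weakly-$*$ in $L^\infty(0,2NT)$, and $e^\nu\to e$ uniformly by the Arzelà–Ascoli theorem. The constraints (2.2) define a compact convex set, so $A$ is admissible. Passing to the limit in the integral form of (4.1), we obtain a non-zero solution that vanishes on $S$ at $N$ distinct times. This contradicts (b) and proves (4.2).

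The times retained by the observer have gaps in $[T,2T]$, and $\tau_N\le2NT$. By (4.2), the continuous cost in (2.5) tends to infinity as $|\zeta|\to\infty$. Hence a minimizer exists.

Let $t\in[\tau_k,\tau_{k+1})$ with $k\ge N$, and put $\bar\xi=\sup_{0\le s\le t}|\xi(s)|$. The true state has cost at most $\bar\xi$, so the minimizer does too. The two corresponding solutions therefore differ on $S$ by at most $2\bar\xi$ at each of the $N$ times in (2.5). Using (4.2) and $|A(t)|\le n\beta$, we get

$$|z(t)-x(t)|\le2C\exp(2n\beta NT)\,\bar\xi,\qquad t\ge\tau_N. \tag{4.3}$$

For $t<\tau_N$, Gronwall's inequality gives

$$|z(t)-x(t)|\le\exp\big(2NT(n\beta+\omega)\big)\exp(-\omega t)\,|z_0-x(0)|. \tag{4.4}$$

Estimates (4.3) and (4.4) prove (a) and the remaining assertions. ◁

**Proof of Theorem 2.2:** Let $\rho$ be blind and let $W=W(\rho)$. A *crossing from $\sigma$ to $\sigma'$ through $p$* is a curve $\exp((M+D)t)p$, with $D$ diagonal and $p$ supported in $W$, that lies in $O(\sigma)$ for small $t<0$ and in $O(\sigma')$ for small $t>0$.

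*Step 1: every move is realized by a crossing.* Suppose that the move from $\sigma$ to $\sigma'$ flips $i$, and let $j\to i$ be violated in $\sigma$. Choose $p$ supported in $W$, with $p_i=0$ and $\operatorname{sgn}p_l=\sigma_l$ for $l\in W\setminus\{i\}$. Take $|p_j|$ so large that $(Mp)_i$ has the sign $s_{ij}\sigma_j=\sigma'_i$. Then $\exp(Mt)p$ is the required crossing.

*Step 2: there is a crossing through $\rho$.* Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$, with $\theta$ small, and consider

$$(I-\Theta M)^{-1}\Theta\rho=\sum_{k\ge0}(\Theta M)^k\Theta\rho. \tag{4.5}$$

For $i\in W$, the $i$-th coordinate of (4.5) is a power series in $\theta$. Its terms of lowest degree correspond to the shortest paths from the support of $\rho$ to $i$. Each such path contributes a non-zero multiple of the product of the $\theta_l$ over its nodes. The set of nodes determines a shortest path, because they are ordered by their distance from the support. These terms therefore do not cancel, and the series is not identically zero.

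Choose a small $\theta$ with non-zero entries such that all coordinates of (4.5) indexed by $W$ are non-zero. Put $D=-\Theta^{-1}$. Then (4.5) equals $-(M+D)^{-1}\rho$. By the Cayley–Hamilton theorem, for each $i\in W$ some $((M+D)^k\rho)_i$ with $k\geq 0$ is non-zero.

Consequently, for each $i\in W$, the analytic function $(\exp((M+D)t)\rho)_i$ is non-zero for small $t\ne0$. We obtain a crossing through $\rho$ from a completion $\sigma^-$ of $\rho$ to a completion $\sigma^+$ of $\rho$.

*Step 3: a closed curve.* Since $\rho$ is blind, $\sigma^+\rightsquigarrow\sigma^-$. By Step 1, the crossing of Step 2 is the first member of a finite sequence of crossings that starts and ends at $\sigma^-$. Place short pieces of these crossings, in order, on disjoint closed subintervals of $(-\delta/2,\delta/2)$, with the first piece centred at $0$.

Each set $O(\sigma)$ is convex and relatively open. We can therefore join consecutive pieces smoothly inside the set $O(\sigma)$ that they share. In the same way, we join both ends to a constant value $e^\circ\in O(\sigma^-)$. This gives a smooth curve $\eta:\Re\to\Re^n\setminus\{0\}$ supported in $W$. It satisfies $\eta(0)=\rho$ and equals $e^\circ$ outside a compact subset of $(-\delta/2,\delta/2)$.

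For $i\in W$, define $\lambda_i=(\dot\eta_i-(M\eta)_i)/\eta_i$ wherever $\eta_i\ne0$. The function $\eta_i$ vanishes only in the interior of the crossing pieces, and on each piece this quotient is a constant. So $\lambda_i$ extends to a smooth bounded function. Put $\lambda_i=0$ for $i\notin W$. Since no arc leaves $W$,

$$\dot\eta=(M+\operatorname{diag}\lambda(t))\,\eta. \tag{4.6}$$

Multiply $\eta$ by a positive constant so that $|\eta_i|\le1$ for all $i$. This does not change $\lambda$. Put $L_0=1+2\max_{i,t}|\lambda_i(t)|$.

*Step 4: the nonlinear system.* Given the sampling times, define

$$(e(t),d(t))=(\eta(t-t_k),\lambda(t-t_k))\qquad\text{for } |t-t_k|\le\delta/2.$$

Elsewhere, let $(e,d)$ take the constant value that $(\eta,\lambda)$ has outside $(-\delta/2,\delta/2)$. Then $e$ and $d$ are smooth and have bounded derivatives. They satisfy $\dot e=(M+\operatorname{diag}d)e$, $e_S(t_k)=0$ and $\inf_t|e(t)|>0$.

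Let $\chi(s)=\sin(s/2)/(s/2)$, with $\chi(0)=1$. Then $\chi(s)\ge0.9$ for $|s|\le1$. For $L\ge L_0$, define

$$x_i=\arccos\left(\frac{d_i}{L\chi(e_i)}\right)-\frac{e_i}{2},\qquad u_i=\dot x_i-L\sin x_i-(Mx)_i. \tag{4.7}$$

The argument of the arccosine has modulus at most $5/9$. Hence $x$ and $u$ are smooth and bounded, and $x$ solves (2.7). Moreover,

$$L\big(\sin(x_i+e_i)-\sin x_i\big)=L\cos(x_i+e_i/2)\,\chi(e_i)\,e_i=d_ie_i.$$

Therefore $\tilde x=x+e$ solves (2.7) with the same input, and (2.8) holds. If $t_k=kT$, all these functions are $T$-periodic. ◁

The following lemma is the reason why chains and rings are exceptional.

**Lemma 4.5:** *Let $G$ be strongly connected, with $n\ge2$, and suppose that it is neither a chain nor a ring. If $\sigma$ violates some arc and $\sigma'$ satisfies some arc, then $\sigma\rightsquigarrow\sigma'$.*

**Proof:** *Step 1.* We first show that a sign-symmetric $G$ contains a *fork*, that is, four distinct nodes with $w\to v$, $v\to k$ and $v\to l$. Suppose that there is no fork.

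If $G$ has a directed cycle of length at least $3$, then each out-neighbour of a node on this cycle is its predecessor or its successor. By strong connectivity, $G$ is a ring.

If $G$ has no such cycle, then every arc has an opposite arc, since every arc lies on a directed cycle. A node with three neighbours would then give a fork. So the skeleton is a path or a cycle, and $G$ is a chain or a ring. Both cases contradict the hypothesis.

*Step 2.* Regard a pattern $\rho$ as a set of signed tokens. Call $\rho$ *attainable* if $\sigma$ leads to one of its completions.

Let $j\to i$ be an arc with $\rho_i\ne0$ and $\rho_j\in\{0,s_{ij}\rho_i\}$. To *pull* the token at $i$ to $j$ is to replace $(\rho_i,\rho_j)$ by $(0,s_{ij}\rho_i)$. The pull is a *slide* if $\rho_j=0$, and a *merge* otherwise.

If the pulled pattern is attainable, then so is $\rho$. Indeed, starting from a completion of the pulled pattern, we flip $i$ if the arc $j\to i$ is violated. It therefore suffices to transform $\sigma'$, by pulls, into a pattern that agrees with $\sigma$ on its support. By Lemma 4.1, applied to the reversed graph, slides can bring the tokens to any prescribed set of nodes of the right size.

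*Step 3.* Since $\sigma'$ satisfies an arc, one merge is possible at the start. From then on there are at most $n-1$ tokens.

Suppose that $G$ is not sign-symmetric. While at least two tokens remain, bring two of them to nodes $i,j$ with $s_{ij}=-s_{ji}$. One of the two arcs permits a merge. We end with a single token.

Suppose instead that $G$ has a fork. While at least three tokens remain, arrange that $w,k,l$ are occupied and $v$ is empty. Two of the three signs

$$s_{kv}\rho_k,\qquad s_{lv}\rho_l,\qquad s_{vw}\rho_w$$

are equal. If the first two are equal, pull both corresponding tokens to $v$. Otherwise, pull the appropriate token from $k$ or $l$ to $v$, and then to $w$. Either way a merge occurs. We end with at most two tokens.

*Step 4.* Fix an arc $j\to i$ violated by $\sigma$.

Suppose that two tokens remain, and bring them to $k$ and $l$. If $s_{kv}\rho_k=s_{lv}\rho_l$, merge them at $v$. Otherwise, slide one token through $v$ to $w$, and slide the other to $v$. The two possible orders give opposite patterns supported on $\{w,v\}$. Apply one sequence of slides to both patterns, bringing their support to $\{i,j\}$. The results are again opposite. If they violate $j\to i$, one of them agrees with $\sigma$ and the proof is finished. If they satisfy this arc, merge the two tokens.

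In all remaining cases there is one token. Bring it to $i$. If its sign is $\sigma_i$, the proof is finished. Otherwise pull it to $j$, where its sign becomes $-s_{ij}\sigma_i=\sigma_j$. ◁

**Proof of Theorem 2.3:** Here $W(\rho)=V$ for every pattern $\rho$.

For a chain or a ring, let $Z(\sigma)$ be the number of violated edges of the skeleton. A move changes the status of at most two edges, at least one of which was violated. So no move increases $Z$. On a chain, any set of edges can be the violated set. On a ring, the possible violated sets are exactly those with $(-1)^Z=\varepsilon$.

Suppose that two adjacent nodes are sensors and that neither is an end node. Varying their signs realizes every state of the three incident edges that has a given parity. The number of violated edges among these three then takes the values $0$ and $2$, or the values $1$ and $3$. Hence $Z$ is non-constant on the completions of every pattern vanishing on $S$.

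*(i)* Flipping an end node changes $Z$ by one. So if $S$ contains an end node or two adjacent nodes, Lemma 4.4 applies with $q=n-1$ and gives $N=n$.

Otherwise, each sensor has two edges, and these pairs of edges are disjoint. Choose a configuration in which exactly one edge at each sensor is violated, and set its entries on $S$ to zero. All edges of a chain carry both arcs, so every sensor is free by Lemma 4.2(a). The resulting pattern is blind.

*(ii)* The case of adjacent sensors was treated above. Suppose that $S$ consists of every second node and that $\varepsilon\ne(-1)^{n/2}$. The pairs of edges at the sensors partition the ring. By parity, in every configuration some sensor has zero or two violated edges. Flipping that sensor changes $Z$ by two. Since $Z$ has fixed parity, in both cases Lemma 4.4 applies to $\lfloor Z/2\rfloor$, with $q=\lfloor n/2\rfloor$.

In the remaining cases no two sensors are adjacent, and either $\varepsilon=(-1)^{|S|}$ or some edge does not touch $S$. All one-way edges of a ring have the same orientation, since two oppositely oriented ones would form a cut that can be crossed in only one direction. Hence the ring contains a directed cycle through all its nodes.

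Choose as violated set the edges that enter the sensors along this cycle. If parity requires it, add one edge that does not touch $S$. Take a configuration with this violated set, and set its entries on $S$ to zero. Any two completions that differ at one sensor are related by a shift. By Lemma 4.2(c), every sensor is free, so the pattern is blind.

*(iii)* Define $Z(\sigma)=0$ if $\sigma$ satisfies all arcs, $Z(\sigma)=2$ if it violates all arcs, and $Z(\sigma)=1$ otherwise. A move requires a violated arc and produces a satisfied one, so it does not increase $Z$. Call $\sigma$ *extreme* if $Z(\sigma)\ne1$. By Lemma 4.5, all non-extreme configurations communicate.

Let $\rho$ be a pattern vanishing on $S$. If $\rho$ has no extreme completion, it is blind. If it has an extreme completion, flipping a sensor in that completion changes $Z$. By Theorem 2.1 and Lemma 4.4, the pair $(G,S)$ is therefore unrestricted exactly when every pattern vanishing on $S$ has an extreme completion. In that case $N=3$ works.

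Put $Q=V\setminus S$. The condition is vacuous if $Q$ is empty. Otherwise it says that every element of $\{-1,1\}^Q$ is the restriction of an extreme configuration. By connectivity, the extreme configurations are one pair $\pm\kappa^+$ if $G$ is balanced, and one pair $\pm\kappa^-$ if $G$ is antibalanced. Hence:

* the condition fails for $|Q|\ge3$;
* for $|Q|=1$, it holds exactly when at least one pair exists;
* for $Q=\{i,j\}$, it holds exactly when both pairs exist and $\kappa^+_i\kappa^-_i\ne\kappa^+_j\kappa^-_j$.

The product $\kappa^+\kappa^-$ changes sign along every edge. The last inequality therefore says that $i$ and $j$ are at odd distance. ◁

**Proof of Theorem 2.4:** Suppose that $G$ has the stated form. Then $W(e)=\{1,\dots,r\}$ for some $r$. If $r=1$, then $e_1$ never vanishes. If $r\ge2$, the number of violated edges in $W(e)$ does not increase under moves, and it changes when node $1$ is flipped. Lemma 4.4 gives $N=n$.

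Conversely, suppose that there is no blind pattern, and label the sensor $1$. Assume inductively that distinct nodes $1,\dots,r$ have been chosen with arcs $i+1\to i$ for $i<r$. Assume also that all arcs entering $1,\dots,r-1$ have the stated form. This is trivially true for $r=1$. We examine the arcs entering $r$.

First, suppose that there is an arc $j\to r$ with $j\le r-2$, or with $j=r-1$ and a sign opposite to that of $r\to r-1$. Consider the directed cycle $r\to r-1\to\dots\to j\to r$. Choose signs on it so that $j+1\to j$ is violated and $j\to r$ is satisfied. This is possible because, on a cycle of length at least $3$, a third arc can adjust the parity, while on a cycle of length $2$ the required parity is odd.

Give arbitrary signs to the nodes outside $\{1,\dots,r\}$, and set the entries $1,\dots,j$ to zero. Node $j$ is free by Lemma 4.2(c). Nodes $j-1,\dots,1$ are then free by Lemma 4.2(b). This is a blind pattern, so no such arc exists.

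Second, suppose that $r$ has two in-neighbours outside $\{1,\dots,r\}$. Choose a pattern that vanishes exactly on $\{1,\dots,r\}$ and satisfies the hypothesis of Lemma 4.2(a) at $r$. By Lemma 4.2(b) it is blind, which is again impossible.

If $r$ has exactly one in-neighbour outside $\{1,\dots,r\}$, label it $r+1$ and continue. If it has none, then no arc leaves $V\setminus\{1,\dots,r\}$. Were this set non-empty, a pattern with exactly this support would have a single completion and would be blind. Hence $r=n$. ◁

**Proof of Theorem 2.5:** The first assertion follows from Theorems 2.1 and 2.3(i). In each of the other cases we find a closed sequence of moves that flips every sensor.

* On a chain without a measured end node, take a configuration with one violated edge. Move this edge from one end of the chain to the other and back. This flips all interior nodes.
* On a ring, take a configuration with one or two violated edges, as parity dictates. Since $n\ge3$, Lemma 4.1 allows us to arrange a shift at each node in turn. By Lemma 4.2(c), all these shifts can be undone.
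* In the remaining case there is a non-extreme configuration $\sigma$. Indeed, there are at most four extreme configurations, and there are none when $n=2$. Lemma 4.5 gives $\sigma\rightsquigarrow-\sigma\rightsquigarrow\sigma$.

Apply Steps 1, 3 and 4 of the proof of Theorem 2.2 to this sequence of moves, with $W=V$ and $t_k=kT$. We obtain two distinct $T$-periodic solutions of (2.7) with the same smooth $T$-periodic input. For each sensor $i$, the difference $\tilde x_i-x_i$ vanishes at the crossing that flips $i$. The time of this crossing, modulo $T$, is the required phase $\phi_i$. ◁

## 5. Concluding Remarks

For networks satisfying (A), the structural existence of sampled-data observers for all sampling periods is decided by a finite game on signs. When the game has no blind pattern, a bound on the sampling period is a limitation of the design. When it has one, some systems with that structure have a sampling limit that no observer can remove. Among strongly connected networks, only chains and rings can avoid such a limit with more than two unmeasured nodes.

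These are worst-case statements over systems and inputs. A particular system with a restricted structure may still tolerate long gaps, and the input in Theorem 2.2 depends on the schedule. The observer (2.5), (2.6) stores the input over a finite window and solves a minimization problem, and its noise gain is obtained by compactness. Two natural problems remain. One is to find recursive observers with explicit gains for the unrestricted pairs. The other is to compute the exact sampling limit of a restricted pair in terms of $\alpha$ and $\beta$.
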